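\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\chat}{\hat{C}}
\newcommand{\rrel}{r_{\mathrm{rel}}}
\newcommand{\rsec}{r_{\mathrm{sec}}}
\newcommand{\dic}{\operatorname{dic}}
\newcommand{\obs}{\operatorname{obs}}
\newcommand{\tg}{\operatorname{tag}}
\newcommand{\head}[1]{\smallskip\noindent{\em\underline{#1}:}}

\begin{document}
\title{Capacities of adversarial multi-path networks\\ with noisy and partial feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender reaches a receiver over parallel links. A causal adversary reads some links and jams some, either additively or by overwriting. Zhang, Kadhe, Bakshi, Jaggi and Sprintson studied this network when the sender has no feedback and when she hears every received symbol perfectly. We let her privately hear each link through an arbitrary binary-input memoryless channel, which may be noisy or useless. We find the capacity for reliable communication for all such channels, all integer link capacities and every family of read and write sets. We also find the secrecy capacity, in single-letter form, if the adversary is of threshold type or every link is heard at least faintly. Secrecy is strong in general, and perfect if each link is heard either perfectly or not at all. In these settings the reliable capacity and the overwrite secrecy capacity depend on the feedback only through the set of audible links. The additive secrecy capacity also depends on the noise, through a trade-off between the key drawn from jammed links and the cost of reconciling it.
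\end{abstract}

\section{Introduction}

Suppose that Alice talks to Bob on $C$ frequencies, and that Calvin listens to some of them and jams some of them in real time. Alice tries to overhear what Bob receives. She is far from Bob, however, so what she hears is noisy, and on some frequencies she hears nothing. We ask: \emph{how fast can Alice communicate reliably, or reliably and secretly, with feedback of this kind?}

We use the multi-path model of Zhang, Kadhe, Bakshi, Jaggi and Sprintson~\cite{ZKBJS}, in which each frequency is a noiseless link. Their adversary reads and writes on $z_{rw}$ links, only reads $z_{ro}$ links, and only writes on $z_{wo}$ links. We call this a \emph{threshold} adversary, and also consider arbitrary families of read and write sets. Each bit that Bob receives on link $i$ returns to Alice through a channel $Q_i$. The link is \emph{audible} if $Q_i$ has positive capacity.

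\subsection*{Related work}
\textbf{Reliable communication:} The closest work is~\cite{ZKBJS}. It treats causal threshold adversaries without feedback and, for equal link capacities, with perfect feedback on all links. Non-causal adversaries were treated in~\cite{ZKBJS2} for parallel links and by Li, Bitar, Jaggi and Zhang~\cite{LBJZ} for general networks. Causal omniscient adversaries in networks appear in~\cite{NL,KK}, and Tian \emph{et al.}~\cite{TJBK} attain the erasure bound when the nodes hold pre-shared secrets. These works do not consider noisy passive feedback.

\textbf{Reliable and secret communication:} The secrecy capacities in~\cite{ZKBJS} are for equal link capacities and the same two extremes of feedback. Secure message transmission~\cite{DDWY} concerns one-way links or an actively replying receiver. In that setting Dowden~\cite{Dowden} gives feasibility conditions for arbitrary families of read and write sets.

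For memoryless wiretap channels without a jammer, keys are drawn from perfect feedback in~\cite{AC} and from noisy feedback in~\cite{BPS}. The trade-off between a key and its reconciliation rate is due to Csisz\'ar and Narayan~\cite{CN}. It is combined with wiretap coding by Prabhakaran, Eswaran and Ramchandran~\cite{PER} and extended to compound sources in~\cite{TBS}. Our additive formula contains a trade-off of this kind. The new difficulty is that the source exists only if Calvin decides to jam, and that he dictates an unknown part of it bit by bit.

\subsection*{Our contributions}
Theorem~\ref{thm:rel} gives the reliable capacity for all channels $Q_i$, integer link capacities and adversary families. Theorems~\ref{thm:add} and~\ref{thm:ow} give the secrecy capacity under additive and overwrite jamming, provided that the adversary is of threshold type or all links are audible. To our knowledge, these are the first capacity characterizations for this model with noisy or partial feedback. At the two extremes they recover the formulas of~\cite{ZKBJS}, with perfect secrecy, apart from one case of Theorem~8 there, which they correct. They also extend the secrecy and feedback results of~\cite{ZKBJS} to unequal link capacities. We do not determine the secrecy capacity for an arbitrary family when some links are inaudible.

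Section~\ref{sec:ideas} explains the ideas through examples. Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. The proofs are in Appendices~\ref{app:lemmas}--\ref{app:cor}.

\section{Key ideas}\label{sec:ideas}
All links in the examples have unit capacity, and adversary parameters that are not mentioned are zero.

\subsection{Ideas for achievability}
\subsubsection{Certificates from noisy feedback}
Bob can decode once for each possible write set, which gives a short list. A hash chosen afterwards identifies the message in the list, as in~\cite{Langberg,NL}. Reliability therefore reduces to delivering a few control bits. For these we adapt Maurer's authentication from correlated observations~\cite{Maurer}.

\begin{example}[One audible link]
Let $C=2$ and $z_{rw}=1$, so that the capacity without feedback is zero. Let only link 1 be audible. To send a bit $b$, Alice puts two random words on link 1, and Bob receives $Y^0,Y^1$. She then sends $b$ on both links, and on link 2 she adds what she heard of $Y^b$. Bob believes link 2 if this report is correlated with the word that it names. Otherwise he believes link 1. If Calvin holds link 1, the report is accurate whatever he writes. If he holds link 2, he knows nothing about $Y^{1-b}$ and cannot forge a report. So the capacity is $1$, however noisy the feedback is.
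\end{example}

\subsubsection{Detecting jammed links}
As in~\cite{ZKBJS}, Alice withdraws her data from links on which she notices jamming. With noisy feedback she notices only sustained jamming, and a high-rate inner code corrects the rest.

\begin{example}[Coverage versus quality]
Let $C=3$ and $z_{rw}=1$, with all links audible. Alice mixes two message symbols with one random symbol. If Calvin jams noticeably, she abandons his link and no longer needs the random symbol. The secrecy capacity is $2$. If instead two links are heard perfectly and the third is inaudible, it is $1$ (Corollary~\ref{cor:table}).
\end{example}

Alice's reaction can leak information, since it tells Calvin whether a blind overwrite happened to match her transmission (compare the guessing attack of~\cite{YD}). We therefore test only a small sample of slots, and keep the message secret even from someone who sees the whole sample.

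\subsubsection{Keys from jammed links}
An additive jammer does not know the output of a write-only link, so this output can serve as a key~\cite{ZKBJS}. With noisy feedback, Alice and Bob hold different versions of it. We apply one random linear map to her version, the message and some fresh bits. This map both reconciles and encrypts.

\begin{example}[A noisy key]\label{ex:key}
Let $C=2$ and $z_{ro}=z_{wo}=1$, with additive jamming and feedback through binary symmetric channels of crossover probability $p<1/2$. Once a link is jammed, Alice fills it with random bits. What she hears there has entropy $1$ per slot for Calvin and $h(p)$ for Bob, where $h$ is the binary entropy. On the other link she sends a hash of it and the message, at rate just below $1$. The hash looks uniform to Calvin, and Bob can invert it at message rates below $1-h(p)$. This is optimal (Corollary~\ref{cor:bsc}).
\end{example}

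\subsubsection{Detecting read-write links}
Calvin can spoil reconciliation by making the jammed outputs statistically atypical. But a parity of these outputs can be biased only if he reads every link involved in it. When Alice detects a biased parity, she replaces the outputs of those links by a public word. No key is lost, because Calvin knew those outputs anyway.

\subsection{Ideas for the converse}
\subsubsection{Symmetrization}
As in~\cite{DJL,ZKBJS}, Calvin runs a second encoder with a false message. To supply its feedback he needs the outputs of the audible links only, since he can simulate the noise.

\subsubsection{Attacks that Alice cannot tell apart}
Let Calvin jam a set $S$ of audible links. Alice cannot tell whether he also jams inaudible links, or which links he reads. The same transmission must then be decodable in the first case and secret in the second.

\section{Problem Statement}\label{sec:model}
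There are $C$ links, and link $i$ carries $u_i\in\{1,2,\dots\}$ bits per slot. For a set $S$ of links, $S^c$ is its complement and $u(S)=\sum_{i\in S}u_i$. The total capacity is $\chat$. We write $X_S$ and $Y_S$ for the bits sent and received on $S$. Logarithms are binary.

\subsection{Encoder}
After each slot, every bit received on link $i$ passes independently through a known channel $Q_i$ with binary input and finite output alphabet. Only Alice sees the outputs, denoted $Z_S$ on the set $S$. The set of audible links is
\[
F=\{i: Q_i(\cdot|0)\ne Q_i(\cdot|1)\}.
\]
The feedback is \emph{clean} if $Q_i$ is noiseless for all $i\in F$. The settings of~\cite{ZKBJS} are clean, with $F=\emptyset$ or $F^c=\emptyset$.

In a code of length $n$ and rate $r$, the message $M$ has $nr$ bits. Alice's input in each slot is a function of $M$, her private coins and the past feedback.

\subsection{Decoder}
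Bob estimates $M$ from everything he receives. He sends nothing and shares no randomness with Alice in advance.

\subsection{Adversary}
Calvin knows the code. Before transmission he picks a pair $(R,W)$ of sets of links from a known nonempty family $\A$. His choice is hidden from Alice and Bob. He reads $X_R$ and jams $W$. The \emph{threshold} family consists of all pairs with
\[
|R\cap W|=z_{rw},\quad |R\setminus W|=z_{ro},\quad |W\setminus R|=z_{wo}.
\]
For this family we put $z_r=z_{rw}+z_{ro}$, $z_w=z_{rw}+z_{wo}$ and $z=z_{rw}+z_{ro}+z_{wo}\le C$.

\subsubsection{Additive and overwrite jamming}
An additive jammer adds a bit of his choice, modulo 2, to each bit on $W$. An overwrite jammer either lets each such bit pass or replaces it by a bit of his choice.

\subsubsection{Causality}
His action in a slot depends on his private coins and on $X_R$ up to and including that slot. His \emph{view} $V$ consists of these coins and all of $X_R$.

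\subsubsection{Reliability and secrecy}
A sequence of codes is \emph{reliable} if the error probability tends to zero, uniformly over messages and adversaries. It is (strongly) \emph{secret} if $I(M;V)\to0$, uniformly over message distributions and adversaries. It is \emph{perfectly secret} if $I(M;V)=0$ always. Let $\rrel$ be the supremum of the rates of reliable codes, and $\rsec$ that of reliable and secret codes. Our converses need only a uniform message, vanishing average error and $I(M;V)=o(n)$.

\section{Main Results}\label{sec:results}

\subsection{Reliability}
For $\alpha=(R,W)$, let $\dic(\alpha)$ be the set of links whose outputs Calvin can dictate, and $\obs(\alpha)$ the set whose outputs he can know:
\[
\begin{array}{lll}
\text{additive:}&\dic(\alpha)=R\cap W,&\obs(\alpha)=R,\\
\text{overwrite:}&\dic(\alpha)=W,&\obs(\alpha)=R\cup W.
\end{array}
\]

\begin{definition}
The pair $\alpha$ \emph{impersonates} $\alpha'=(R',W')$ if $(W')^c\subseteq\dic(\alpha)$ and $F\subseteq\obs(\alpha)$. The network is in the \emph{strong adversary regime} if two members of $\A$ impersonate each other, or some write set contains every link. Otherwise it is in the \emph{weak adversary regime}.
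\end{definition}

\begin{theorem}[Reliable capacity]\label{thm:rel}
For every family $\A$, all channels $Q_i$ and either kind of jamming,
\[
\rrel=\begin{cases}\min_{(R,W)\in\A}u(W^c)&\text{in the weak regime},\\ 0&\text{in the strong regime}.\end{cases}
\]
It is approached by codes that use $O(\sqrt n\log n)$ feedback symbols.
\end{theorem}

The proof builds a control channel for each two members of $\A$ from the failure of impersonation, and then combines these channels. See Appendix~\ref{app:rel}.

\subsection{Reliability and secrecy}
In the strong regime $\rsec=0$ by Theorem~\ref{thm:rel}. For the weak regime we assume one of the following.
\begin{itemize}
\item[(a)] Every link is audible, and $\A$ is arbitrary.
\item[(b)] $\A$ is a threshold family, and $F$ is arbitrary.
\end{itemize}
Call $S\subseteq F$ \emph{admissible} if $\A_S=\{(R,W)\in\A:S\subseteq W\}$ is nonempty. Think of $S$ as the links on which Alice has noticed jamming. Under (a), let $B_S=\emptyset$. Under (b), let $B_S$ consist of the $\min\{z_w-|S|,|F^c|\}$ inaudible links of largest capacity, with ties broken arbitrarily. Put
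\[
G_S=(S\cup B_S)^c .
\]
In the next formula $Y_S$ is uniform on $\{0,1\}^{u(S)}$, and $Z_S$ is the feedback that it produces in one slot.

\begin{theorem}[Secrecy capacity, additive jamming]\label{thm:add}
In the weak regime, under (a) or (b),
\[
\rsec=\min_{S\text{ admissible}}\ \max_{U-Z_S-Y_S}\ \min\{r_1(S,U),\,r_2(S,U)\},
\]
where
\begin{align*}
r_1&=u(G_S)-I(U;Z_S|Y_S),\\
r_2&=\min_{(R,W)\in\A_S}\big[u(G_S\setminus R)+I(U;Y_{S\setminus R}|Y_{S\cap R})\big].
\end{align*}
It suffices that $U$ take $|\mathcal Z_S|+2^{|S|}$ values, where $\mathcal Z_S$ is the alphabet of $Z_S$. If the feedback is clean, the same rates are achievable with perfect secrecy.
\end{theorem}

Here $r_1$ is the room left on the usable links after reconciliation. The term $r_2$ is the unread part of these links plus the key drawn from $S$. The auxiliary $U$ is a quantization of the feedback. It may depend on $S$, which Alice learns, but not on $R$.

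\begin{theorem}[Secrecy capacity, overwrite jamming]\label{thm:ow}
In the weak regime, under (a) or (b),
\[
\rsec=\min_{S\text{ admissible}}\ \min_{(R,W)\in\A_S}u(G_S\setminus R).
\]
It is approached by codes that use $O(\sqrt n\log n)$ feedback symbols. If the feedback is clean, these codes can be made perfectly secret.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sec}. Under (a), the overwrite capacity is $\min_{\A}u((R\cup W)^c)$. So a vanishing fraction of arbitrarily noisy feedback is then worth as much as perfect feedback. For clean feedback the choice $U=Y_S$ is optimal in Theorem~\ref{thm:add}, and under (a) it gives $\min_{\A}\min\{u(W^c),u(R^c)\}$.

The case that we leave open includes $F=\emptyset$ with arbitrary $\A$. Codes for that case are secret-sharing schemes for general access structures, whose optimal rates are not known.

\subsection{Explicit formulas}

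\begin{table*}[t]
\centering
\caption{Unit link capacities, a threshold adversary with $z_w<C$, and $f$ audible links. Here $(x)^+=\max\{x,0\}$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Jamming & Strong regime ($\rrel=\rsec=0$) & $\rrel$, weak regime & $\rsec$, weak regime\\
\hline
additive & $C\le 2z_{rw}+z_{wo}$ and $C+f\le 2z_r+z_{wo}$ & $C-z_w$ & clean: $\min\{C-z_w,\,(C-z_r-\min\{z_w,C-f\})^+\}$\\
 & & & noisy: Theorem~\ref{thm:add}\\
\hline
overwrite & $C\le 2z_w$ and $C+f\le 2z$ & $C-z_w$ & clean or noisy: $(C-z-\min\{z_{rw},C-f\})^+$\\
\hline
\end{tabular}
\end{table*}

\begin{corollary}[Partial feedback]\label{cor:table}
For unit link capacities, a threshold adversary with $z_w<C$, and $|F|=f$, the regimes and capacities are those of Table~\ref{tab}.
\end{corollary}

Setting $f=0$ gives Theorems 1, 2, 5 and 6 of~\cite{ZKBJS}. Setting $f=C$ with clean feedback gives Theorems 7, 9 and 10. Theorems 3 and 4 there, for integer capacities, follow from our Theorem~\ref{thm:rel}. Theorem~8 there states the value $(C-2z_w)^+$ for overwrite jamming with feedback when $z=C$. For $0<2z_w<C$ the value is in fact $C-z_w$, which Theorem~2 of that paper already attains without feedback.

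\begin{corollary}[Binary symmetric feedback]\label{cor:bsc}
Consider unit link capacities and an additive threshold adversary with $z_{rw}=0$ and $z_{wo}<C$. Let every $Q_i$ be binary symmetric with crossover probability $p<1/2$. With $x*p=x(1-p)+p(1-x)$,
\begin{align*}
\rsec=\max_{0\le x\le 1/2}\min\big\{&C-z_{wo}\,[1+h(x*p)-h(x)],\\
&C-z_{ro}-z_{wo}\,h(x*p)\big\}.
\end{align*}
\end{corollary}

\appendices

\section{Auxiliary Lemmas}\label{app:lemmas}
Implied constants may depend on the network and on fixed code parameters, but not on the message or on Calvin's strategy.

For $i\in F$ the two rows of $Q_i$ are linearly independent. We can therefore fix a real function $\psi_i$ on the outputs of $Q_i$ with
\begin{equation}\label{eq:psi}
\mathbb E[\psi_i(Z)\mid Y=y]=(-1)^y,\qquad y\in\{0,1\}.
\end{equation}

\begin{definition}[Tags]
Let $q=2^{\lceil3\log n\rceil}$. Split a word $P$ of $O(n)$ bits into symbols $P_1,P_2,\ldots\in\FF_q$. For $\theta\in\FF_q$ put $\tg_\theta(P)=\sum_jP_j\theta^j$.
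\end{definition}
The tag is $\FF_2$-linear in $P$. For uniform $\theta$, two distinct words of equal length have the same tag with probability $O(n^{-2})$.

\begin{lemma}[Control channel]\label{lem:control}
In the weak regime, a bit $b$ can be sent in $O(t)$ slots with error probability $2^{-\Omega(t)}$. This holds even if Calvin knows $b$ and everything that happened earlier. Alice uses only $b$, fresh coins and the feedback from these slots.
\end{lemma}

\begin{proof}
First take $\alpha=(R,W)$ and $\alpha'=(R',W')$ in $\A$, possibly equal. Name them so that $\alpha$ does not impersonate $\alpha'$. Alice sends $b$ on a link $j\notin W$ and on a link $j'\notin W'$. She also sends a certificate with the following properties, each failing with probability $2^{-\Omega(t)}$:
\begin{itemize}
\item if Calvin holds $\alpha'$, Bob accepts it for the value $b$;
\item if Calvin holds $\alpha$, Bob rejects it for the value $1-b$.
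\end{itemize}
Bob takes the bit received on $j'$ if he accepts the certificate for that bit. Otherwise he takes the bit received on $j$. This estimate is correct under both $\alpha$ and $\alpha'$. One of the following two constructions applies.

\emph{Case 1: some link $i\notin W'$ is outside $\dic(\alpha)$.} We use a simple manipulation detection code~\cite{AMD}. Alice sends $(x,bx)$ on $i$, with $x$ uniform in $\FF_2^t$. Bob accepts for $v$ if the second received word is $v$ times the first. Under $\alpha'$ the link is intact. Under $\alpha$ it is either intact, or unread and jammed additively. So Bob receives $(x+e_1,bx+e_2)$ with $(e_1,e_2)$ independent of $x$. Acceptance for $1-b$ requires $x=e_2+(1-b)e_1$, which has probability $2^{-t}$.

\emph{Case 2: some link $i\in F$ is outside $\obs(\alpha)$.} Alice sends independent uniform words $X^0,X^1\in\FF_2^t$ on $i$. Bob receives $Y^0,Y^1$ and she hears $Z^0,Z^1$. She then sends $Z^b$ on $j'$. Given a well-formed report $Z'$, Bob accepts for $v$ if
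\[
\frac1t\sum_{\tau=1}^t\psi_i(Z'_\tau)(-1)^{Y^v_\tau}>\frac12 .
\]
Under $\alpha'$ we have $Z'=Z^b$. Given $Y^b$, the terms for $v=b$ are independent, and have mean $1$ by~\eqref{eq:psi}. Under $\alpha$, link $i$ is unread and is either intact or jammed additively. The word $X^{1-b}$ is then independent of $Z'$ and Calvin's actions taken together. Hence $Y^{1-b}$ is uniform given $Z'$, and the terms for $v=1-b$ are conditionally independent with mean $0$. Hoeffding's inequality gives both properties.

Alice runs this protocol for every unordered $\{\alpha,\alpha'\}$. Bob finds an $\alpha$ such that all estimates involving $\alpha$ agree, and outputs their value. Except with probability $2^{-\Omega(t)}$, all estimates involving the true pair $\alpha^*$ equal $b$. Then $\alpha^*$ qualifies. Any qualifying $\alpha$ also yields $b$, through the estimate for $\{\alpha,\alpha^*\}$.
\end{proof}

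From now on $t=\lceil\sqrt n\rceil$. Thus $O(\log n)$ control bits take $O(\sqrt n\log n)$ slots.

\begin{lemma}[Inner code]\label{lem:inner}
Assume (a) or (b). For $0<\delta<1$ there is $\eta>0$ such that the following holds for large $n$ and admissible $S$. Put $n_0=\lceil(1-\delta)n\rceil$ and $D=n_0u(G_S)$. There is a linear map $\mathcal E_S$ from $\FF_2^D$ to the inputs of $S^c$ over $n$ slots such that, for each $(R,W)\in\A_S$:
\begin{enumerate}
\item[(i)] $P$ can be recovered from the words of $\mathcal E_S(P)$ on the links outside $S\cup(W\setminus F)$, even if each has $2\eta n$ or fewer bit errors;
\item[(ii)] the restriction of $\mathcal E_S$ to $R\setminus S$ has rank at most $n_0u(G_S\cap R')$, for some $(R',W')\in\A_S$ with $R'\cap S=R\cap S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\ge1$, let layer $v$ consist of the links $i\notin S$ with $u_i\ge v$. Let $k_v$ of these lie in $G_S$, so that $\sum_vk_v=u(G_S)$. Across layer $v$ use a Reed--Solomon code of dimension $k_v$ over $\FF_{2^{n_0}}$. Encode each symbol by a binary linear code of length $n$ and distance greater than $4\eta n$. For small $\eta$ such a code exists by the Gilbert--Varshamov bound.

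The set $W\setminus F$ has at most $|B_S|$ links, and $B_S$ consists of the largest inaudible links. So $W\setminus F$ meets each layer in no more links than $B_S$ does. At least $k_v$ symbols of layer $v$ remain, which proves (i).

Under (a), (ii) holds with $R'=R$. Under (b), the rank is at most $n_0\sum_v\min\{|R\setminus S|,k_v\}$. The sum is the total capacity of the $\min\{|R\setminus S|,|G_S|\}$ largest links of $G_S$. A permutation of $S^c$ takes $(R,W)$ to a pair whose read set contains these links.
\end{proof}

\begin{definition}[Balanced words]
Fix $\ell$ dividing $n$, and $\gamma>0$. Cut a word on a set of links over $n$ slots into segments of $\ell$ slots. For a nonempty set $I$ of bit positions within a segment, the \emph{bias} of $I$ is the average over segments of $\prod_{a\in I}(-1)^{y_a}$. The word is \emph{balanced} if every bias has absolute value at most $2\gamma$.
\end{definition}
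By Fourier inversion, the empirical distribution of the segments of a balanced word is within $2\gamma$ of uniform at every point.

\begin{lemma}[Quantizer]\label{lem:key}
Fix $S$, a finite $U$ with $U-Z_S-Y_S$, and $\delta>0$. Put $a_K=I(U;Z_S|Y_K)$ for $K\subseteq S$. For every large $\ell$ there are $\gamma>0$ and a map $\varphi$, from segments of feedback on $S$ to bit strings of fixed length, with the following properties. Let $\kappa$ be obtained by applying $\varphi$ to each of $n/\ell$ segments.
\begin{enumerate}
\item[(i)] For each balanced $y$ there is a set $\mathcal L(y)$ of at most $2^{n(a_S+\delta)}$ strings such that, when the output on $S$ is $y$, $\Pr[\kappa\notin\mathcal L(y)]\le2^{-\Omega(n)}$.
\item[(ii)] Let the output on $K\subseteq S$ be a fixed balanced word, and let the output on $S\setminus K$ be uniform. Then the values of $\kappa$ of probability above $2^{-n(a_K-\delta)}$ have total probability at most $2^{-\Omega(n)}$.
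\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y_S^\ell,Z_S^\ell)$ be i.i.d. with uniform $Y_S$. The covering and conditional typicality lemmas give the following, as in Wyner--Ziv coding~\cite[Secs. 2.5, 3.7, 11.3]{EK}. For $\epsilon>0$ and large $\ell$, there is a map $\varphi$ into a set of at most $2^{\ell(I(U;Z_S)+\epsilon)}$ sequences such that, with $\kappa_1=\varphi(Z_S^\ell)$, the joint type of $(\kappa_1,Z_S^\ell,Y_S^\ell)$ is within $\epsilon$ of the law of $(U,Z_S,Y_S)$ with probability at least $1-\epsilon$.

For small $\epsilon\le\delta/4$ and large $\ell$, counting sequences of such types gives
\begin{align*}
H(Y_S^\ell|\kappa_1)&\le\ell\,(H(Y_S|U)+\delta/4),\\
H(Z_S^\ell|\kappa_1,Y_K^\ell)&\le\ell\,(H(Z_S|U,Y_K)+\delta/4).
\end{align*}
Since $a_S=I(U;Z_S)-I(U;Y_S)$, it follows that
\begin{align*}
H(\kappa_1|Y_S^\ell)&=H(\kappa_1)-I(\kappa_1;Y_S^\ell)\le\ell(a_S+\delta/2),\\
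H(\kappa_1|Y_K^\ell)&=I(\kappa_1;Z_S^\ell|Y_K^\ell)\ge\ell(a_K-\delta/2).
\end{align*}

Let $\pi$ be the law of $\kappa$ in the setting of (ii). Then $-\log\pi(\kappa)$ is a sum of $n/\ell$ independent bounded terms. For small $\gamma$, balance puts its mean within $\delta n/4$ of $(n/\ell)H(\kappa_1|Y_K^\ell)$. Hoeffding's inequality gives (ii). With $K=S$ it also gives (i), where $\mathcal L(y)$ is the set of values of probability at least $2^{-n(a_S+\delta)}$.
\end{proof}

\begin{lemma}[Leftover hashing~\cite{ILL}]\label{lem:lhl}
Let $\mu$ be a measure on $\FF_2^N$ of total mass $w\le1$, with all atoms at most $2^{-s}$. Let $\nu$ be its image under a uniformly random $\lambda\times N$ binary matrix. Then $\mathbb E\|\nu-w\cdot\mathrm{unif}\|_1\le2^{(\lambda-s)/2}$.
\end{lemma}

\begin{proof}
Distinct vectors collide with probability $2^{-\lambda}$, so $\mathbb E\sum_x\nu(x)^2\le w^22^{-\lambda}+2^{-s}$. By Cauchy--Schwarz, the squared distance is at most $2^\lambda\sum_x\nu(x)^2-w^2$.
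\end{proof}

\section{Proof for reliability}\label{app:rel}
This appendix proves Theorem~\ref{thm:rel}.

\subsection{Achievability for the weak regime}
Alice encodes $M$ by a Reed--Solomon code over $\FF_{2^n}$ of length $\chat$ and dimension $\min_\A u(W^c)$. She sends $u_i$ of its symbols on link $i$. She then draws a uniform $\theta$ and sends $(\theta,\tg_\theta(M))$ by Lemma~\ref{lem:control}. Only this last step uses feedback.

For each $(R,W)\in\A$, at most one message agrees with the received symbols on $W^c$. These messages form a list that contains $M$ and is fixed before $\theta$ is drawn. The tag selects $M$ except with probability $O(n^{-2})$.

\subsection{Converse}
To \emph{erase} a link will mean to add i.i.d. uniform noise to it or to overwrite it by zeros, according to the jamming model. If Calvin erases $W$, the output on $W$ is independent of $M$. Fano's inequality gives $\rrel\le u(W^c)$. This also settles the case in which $W$ contains every link.

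Now let $\alpha$ and $\alpha'$ impersonate each other. Then $W^c$, $(W')^c$ and $W\cap W'$ partition the links. Run two copies of the encoder with independent coins and independent uniform messages $M,M'$. In each slot, the first copy supplies the output on $W^c$ and the second supplies it on $(W')^c$. The output on $W\cap W'$ is uniform (additive) or zero (overwrite). Both copies hear this common output through independent copies of the $Q_i$.

Calvin can realize this experiment with $\alpha$, the first copy being Alice. He runs the second copy, dictates the outputs on $(W')^c$ and erases $W\cap W'$. He then knows the outputs on $\obs(\alpha)\supseteq F$, so he can generate the feedback of his copy. In the same way he can realize it with $\alpha'$, the second copy being Alice. Bob's error probabilities under the two attacks therefore sum to at least $\Pr[M\ne M']\ge1/2$. Hence $\rrel=0$. \qed

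\section{Proofs for reliability and secrecy}\label{app:sec}

\subsection{Converse for Theorems~\ref{thm:add} and~\ref{thm:ow}}
Fix an admissible $S$ and write $G=G_S$, $B=B_S$. Bold letters denote sequences over all $n$ slots, and $M$ is uniform.

Some write set contains $S\cup B$, so Calvin may erase these links. Consider additive jamming first. The outputs on $S\cup B$ in each slot are uniform and independent of the past and of the current input. We may therefore generate $(\mathbf Y_S,\mathbf Z_S)$ in advance, i.i.d. over slots and independently of $M$. Alice's inputs are functions of $M$, $\mathbf Z_S$, her coins and the feedback noise of the other links. So $T=(M,\mathbf X_G)$ satisfies $T-\mathbf Z_S-\mathbf Y_S$. Since $B$ is inaudible, $\mathbf Y_B$ is independent of these variables. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(M|\mathbf X_G,\mathbf Y_S)=o(n).
\end{equation}
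It follows that
\begin{align}
nu(G)&\ge H(T|\mathbf Y_S)-o(n)\nonumber\\
&=H(M)+H(\mathbf X_G|M,\mathbf Y_S)-o(n)\nonumber\\
&\ge H(M)+I(T;\mathbf Z_S|\mathbf Y_S)-o(n).\label{eq:c1}
\end{align}

Next let Calvin hold any $(R,W)\in\A_S$ and erase $S$ only. The law of $(T,\mathbf Y_S,\mathbf Z_S)$ is unchanged, again because $B$ is inaudible. With $K=S\cap R$, his view determines $(\mathbf X_{G\cap R},\mathbf Y_K)$. Secrecy and~\eqref{eq:fano} give
\begin{align}
H(M)&\le H(M|\mathbf X_{G\cap R},\mathbf Y_K)+o(n)\nonumber\\
&\le nu(G\setminus R)+H(M|\mathbf X_G,\mathbf Y_K)+o(n)\nonumber\\
&\le nu(G\setminus R)+I(T;\mathbf Y_{S\setminus K}|\mathbf Y_K)+o(n).\label{eq:c2}
\end{align}

Let $U_\tau=(T,(Y_{S,j})_{j\ne\tau},(Z_{S,j})_{j<\tau})$. This variable does not depend on $K$, and $U_\tau-Z_{S,\tau}-Y_{S,\tau}$. The chain rule and independence across slots give
\begin{align*}
I(T;\mathbf Z_S|\mathbf Y_S)&=\textstyle\sum_\tau I(U_\tau;Z_{S,\tau}|Y_{S,\tau}),\\
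I(T;\mathbf Y_{S\setminus K}|\mathbf Y_K)&\le\textstyle\sum_\tau I(U_\tau;Y_{S\setminus K,\tau}|Y_{K,\tau}).
\end{align*}
Take $U=(\tau,U_\tau)$ with $\tau$ uniform. Then~\eqref{eq:c1} and~\eqref{eq:c2} bound the rate by $\min\{r_1,r_2\}+o(1)$. The support lemma~\cite[App. C]{EK} preserves the law of $Z_S$, the value $H(Z_S|Y_S,U)$ and all the values $H(Y_{S\setminus K}|Y_K,U)$ with $|\mathcal Z_S|+2^{|S|}$ letters. In particular the maximum over $U$ is attained.

Under overwrite jamming, the same two attacks make $\mathbf Y_S$ constant. Then~\eqref{eq:fano} and~\eqref{eq:c2} still hold, and the mutual information in~\eqref{eq:c2} is zero. \qed

\subsection{Achievability for Theorems~\ref{thm:add} and~\ref{thm:ow}}
Let $r>0$ be the claimed capacity and let $\delta>0$ be small. Take the inner codes of Lemma~\ref{lem:inner}. For additive jamming, fix a maximizing $U$ for each admissible $S$, and apply Lemma~\ref{lem:key} with common $\ell$ and $\gamma$. For overwrite jamming, let $\kappa$ be the empty string and $a_K=0$, regard every word as balanced, and omit Step 3 below. The conclusions of Lemma~\ref{lem:key} then hold trivially.

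In the additive case, $a_K-a_S=I(U;Y_{S\setminus K}|Y_K)$. So in both cases, for all $(R,W)\in\A_S$,
\begin{equation}\label{eq:r}
r\le u(G_S)-a_S,\qquad r\le u(G_S\setminus R)+a_{S\cap R}-a_S .
\end{equation}
With $D=n_0u(G_S)$, define
\[
k=\lfloor n(r-(\chat+6)\delta)\rfloor,\quad d=D-k-\lceil n(a_S+2\delta)\rceil .
\]
The first inequality in~\eqref{eq:r} gives $d\ge0$ for large $n$. Let $n$ be a multiple of $\ell2^{\ell\chat}$. Fix a public word $y^\circ$ on all links in which every segment pattern occurs equally often. All its biases are zero.

\head{Encoding}
There are $\beta$ blocks, where $\beta$ is a large constant. Each has $n$ data slots followed by a control message. The message consists of $\beta-4C-1$ chunks of $k$ bits. For each admissible $S$ there is a public list of binary matrices $\Gamma_1,\dots,\Gamma_{n^6}$ with $D$ rows, chosen below.

Alice keeps a state $(S,J)$ with $J\subseteq S$, initially $(\emptyset,\emptyset)$. A block \emph{passes} if it leaves the state unchanged. It is \emph{loaded} if there is a previous block and that block passed. A block proceeds as follows.

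\textbf{Step 1 (data).} Alice draws a uniform index $\sigma\le n^6$. If the block is not loaded, its payload $P\in\FF_2^D$ is uniform. If it is loaded, then
\begin{equation}\label{eq:payload}
P=\Gamma_\sigma\,(\kappa,\rho,m)^{\mathsf T}.
\end{equation}
Here $\kappa$ comes from the previous block, $\rho\in\FF_2^d$ is fresh and uniform, and $m$ is the first undelivered chunk (zero if none is left). She sends $\mathcal E_S(P)$ on $S^c$ and fresh uniform bits on $S$.

\textbf{Step 2 (error test).} She samples $t$ data slots independently and uniformly. For each $i\in F\setminus S$ she adds up $\frac12(1-(-1)^{X}\psi_i(Z))$ over the sampled bits of link $i$, and divides by $t$. Every link whose result exceeds $\eta$ is added to $S$. If any link is added, she skips Step 3.

\textbf{Step 3 (balance test).} Let $\tilde{\mathbf Y}_S$ be the output on $S$, with its part on $J$ replaced by that of $y^\circ$. Alice obtains matching feedback $\tilde{\mathbf Z}_S$ by simulating the channels of $J$ herself. For each set $I$ of segment positions on $S$ that meets a link outside $J$, she estimates the bias of $I$, replacing each sign $(-1)^{y_a}$ by $\psi_i$ of its feedback. If an estimate exceeds $\gamma$ in absolute value, she adds all links met by that $I$ to $J$. She computes $\kappa$ from $\tilde{\mathbf Z}_S$.

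\textbf{Step 4 (control).} She draws a uniform $\theta$ and sends the new state, $\sigma$, $\theta$ and $\tg_\theta(P)$ by Lemma~\ref{lem:control}. If the block is loaded and passes, its chunk counts as delivered. If $S$ ever becomes inadmissible, she sends zeros from then on.

At most $2C$ blocks fail to pass, so at most $2C+1$ are not loaded. Hence all chunks are delivered if $S$ stays admissible. The rate tends to $r$ as $n\to\infty$, $\beta\to\infty$ and $\delta\to0$, in that order. Without Step 3, only $O(\sqrt n\log n)$ feedback symbols are used.

\head{Analysis of the tests}
Let Calvin hold $(R,W)$. Call a state \emph{sound} if $S\subseteq W$ and $J\subseteq R$. We claim that a block which starts in a sound state has the following properties, except with probability $2^{-\Omega(\sqrt n)}$.
\begin{itemize}
\item It ends in a sound state.
\item If it passes, each link of $F\setminus S$ has at most $2\eta n$ errors, and $\tilde{\mathbf Y}_S$ is balanced.
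\end{itemize}

During the data slots Alice does not react to feedback. So, given the inputs and outputs of these slots, each estimate is an average of independent bounded terms. By~\eqref{eq:psi}, its mean is the number of errors per slot in Step 2, and the bias in Step 3. By Hoeffding's inequality we may assume that the estimates are accurate to within $\eta/2$ and $\gamma/2$, respectively. This gives the second property. It also shows that only links of $W$ enter $S$.

Under additive jamming, the inputs on $S\setminus R$ are fresh and unseen. The outputs there are therefore uniform and independent of $\tilde{\mathbf Y}_{S\cap R}$. They are not replaced, since $J\subseteq R$. If $I$ meets $S\setminus R$, its bias is thus an average of independent uniform signs. It is smaller than $\gamma/2$ in absolute value except with probability $2^{-\Omega(n)}$. So only links of $R$ enter $J$, and the claim follows.

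\head{What a payload exposes}
Fix $S$, a pair $(R,W)\in\A_S$, a sample and $\theta$. Put $K=S\cap R$. The following are linear functions of $P$:
\begin{enumerate}
\item the words of $\mathcal E_S(P)$ on $R\setminus S$;
\item all bits of $\mathcal E_S(P)$ in the sampled slots;
\item $\tg_\theta(P)$.
\end{enumerate}
Let the $\lambda$ rows of a matrix $A$ form a basis for them. By Lemma~\ref{lem:inner}(ii), $\lambda\le n_0u(G_S\cap R')+o(n)$, where $R'\cap S=K$. The second inequality in~\eqref{eq:r}, applied to $R'$, gives for large $n$
\begin{align}
&d+n(a_K-\delta)-\lambda\nonumber\\
&\quad\ge n_0u(G_S\setminus R')+n(a_K-a_S-3\delta)-k-o(n)\nonumber\\
&\quad\ge 2\delta n.\label{eq:slack}
\end{align}

\head{Choice of the matrices}
For a matrix $\Gamma$ used in~\eqref{eq:payload} we define two kinds of defect. By linearity, neither depends on $m$.

The first is indexed by a balanced word $y$. It is the probability, given $\tilde{\mathbf Y}_S=y$, that the set of preimages of $P$ in $\mathcal L(y)\times\FF_2^{d+k}$ differs from $\{(\kappa,\rho,m)\}$. For uniformly random $\Gamma$, Lemma~\ref{lem:key}(i) bounds its mean by
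\[
2^{-\Omega(n)}+2^{n(a_S+\delta)+d+k-D}=2^{-\Omega(n)}.
\]

The second is indexed by $(R,W)$, a sample and $\theta$ as above, together with a set $J\subseteq K$ and a word $y_K$ that agrees with $y^\circ$ on $J$. Let $\tilde{\mathbf Y}_K=y_K$ and let $\tilde{\mathbf Y}_{S\setminus K}$ be uniform. Let $E$ be the event that Step 3 adds no link, and put $\nu(x)=\Pr[E,\,AP=x]$. The defect is
\[
\|\nu-\Pr[E]\cdot\mathrm{unif}\|_1 .
\]
If $y_K$ is not balanced, some tested bias exceeds $2\gamma$ in absolute value. Then $\Pr[E]$, and hence the defect, is $2^{-\Omega(n)}$. If $y_K$ is balanced, discard the values of $\kappa$ described in Lemma~\ref{lem:key}(ii), at a cost of $2^{-\Omega(n)}$. The remaining law of $(\kappa,\rho,m)$, restricted to $E$, has atoms at most $2^{-d-n(a_K-\delta)}$. For uniform $\Gamma$ the matrix $A\Gamma$ is uniform. Lemma~\ref{lem:lhl} and~\eqref{eq:slack} show that the mean defect is again $2^{-\Omega(n)}$.

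We now use Ahlswede's elimination argument~\cite{Ahlswede}. Draw the $n^6$ matrices independently. Each defect lies in $[0,2]$, so its average over the list exceeds its mean by $n^{-2}$ with probability at most $e^{-n^2/2}$. There are only $2^{O(n)}$ defects. We can therefore fix lists for which every defect averages at most $2n^{-2}$.

\head{Decoding}
Bob learns the states, and hence the blocks that deliver chunks, from the control messages. In such a block he runs the decoder of Lemma~\ref{lem:inner}(i) once for each member of $\A_S$. By the analysis of the tests, the run for the true pair returns $P$. The list is fixed before $\theta$ is drawn, so the tag selects $P$ except with probability $O(n^{-2})$.

The previous block passed, so its word $y=\tilde{\mathbf Y}_S$ is balanced. Bob knows this word. He outputs the chunk $m$ in the preimage of $P$ in $\mathcal L(y)\times\FF_2^{d+k}$. Since $\sigma$ is independent of $(y,\kappa)$, the probability that $y$ is balanced and this step fails is at most $2n^{-2}$. The total error probability is $O(n^{-2})$.

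\head{Analysis for secrecy}
Fix the message and Calvin's pair and strategy. Let $\mathcal H_j$ be the experiment in which the payloads of all blocks after the $j$th are replaced by fresh uniform words. Then $\mathcal H_\beta$ is the real protocol. The experiment $\mathcal H_1$ does not depend on the message, because block 1 is not loaded.

Compare $\mathcal H_j$ with $\mathcal H_{j-1}$. They differ only in the payload $P$ of block $j$, and only if block $j-1$ passes. Except with probability $2^{-\Omega(\sqrt n)}$, block $j-1$ starts in a sound state $(S,J)$. Put $K=S\cap R$, and condition on the following data $\Xi$:
\begin{itemize}
\item Calvin's coins and everything before block $j-1$;
\item all variables of Steps 1 and 2 of block $j-1$, except the inputs and outputs on $S\setminus K$ and the feedback on $S$;
\item the sample of block $j$, and $\theta$ in both blocks.
\end{itemize}
These data fix $\tilde{\mathbf Y}_K$ and the result of the error test in block $j-1$. We may assume that this test adds no link. The matrix $A$ of block $j$ is then fixed too. Under additive jamming, $\tilde{\mathbf Y}_{S\setminus K}$ is still uniform given $\Xi$. Under overwrite jamming it is not used. So we are in the setting of the second defect, and $E$ is the event that block $j-1$ passes.

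On $E$, the control message of block $j-1$ is determined by $\Xi$. The variables left out of $\Xi$ affect later transmissions only through $\kappa$, and hence only through $P$. In turn, $P$ affects $V$ only through $AP$. Indeed:
\begin{itemize}
\item Calvin's observations and actions in the data slots of block $j$ depend on $P$ only through item 1.
\item The tests of block $j$ depend only on those actions, item 2 and fresh randomness.
\item The control message depends in addition only on $\sigma$, $\theta$ and item 3.
\item All later payloads are uniform.
\end{itemize}
Thus, given $\Xi$ and $E$, the view is generated from $(\sigma,AP)$ by the same rule in both experiments. In $\mathcal H_{j-1}$ the word $AP$ is uniform and independent of $\sigma$ and $E$. So the $\ell_1$ distance between the two conditional laws of $V$ is at most the average second defect, which is at most $2n^{-2}$.

Summing over $j$, the law of $V$ for every message is within $O(n^{-2})$ of one fixed law. Changing the law of $(M,V)$ by $\epsilon$ in $\ell_1$ changes $H(M|V)$ by $O(\epsilon n+\epsilon\log(1/\epsilon))$, since $M$ has $O(n)$ bits. Hence $I(M;V)=O(1/n)$ for every message distribution.

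\head{Perfect secrecy for clean feedback}
Omit Step 3. Under additive jamming take $U=Y_S$, so that $a_K=u(S\setminus K)$, and let $\kappa$ be the output on $S$ itself. Under overwrite jamming $\kappa$ remains empty. Bob now knows $\kappa$. Step 2 counts the sampled errors exactly, so the state is always sound.

Use a single matrix $\Gamma$ for each $S$. If $\Gamma$ is uniform, it is injective in $(\rho,m)$ except with probability $2^{d+k-D}\le2^{-2\delta n}$. Given $\Xi$, the vector $(\kappa,\rho,m)$ has $na_K+d$ independent uniform coordinates, and its other coordinates are fixed. By~\eqref{eq:slack}, the corresponding columns of $A\Gamma$ have rank $\lambda$ except with probability $2^{-2\delta n}$. There are only $2^{o(n)}$ choices of $(R,W)$, the sample and $\theta$. So one $\Gamma$ satisfies all these conditions.

With this matrix Bob decodes as before, and $AP$ is exactly uniform given $\Xi$. All the experiments $\mathcal H_j$ then give the same law of $V$, so $I(M;V)=0$. \qed

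\section{Proofs of the explicit formulas}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:table}}
Put $g=C-f$. Suppose that $(R,W)$ and $(R',W')$ impersonate each other. Then $W^c$ and $(W')^c$ are disjoint sets of size $C-z_w$, so $C\le2z_w$. Their subsets $W^c\setminus R$ and $(W')^c\setminus R'$ have size $C-z$ and must be inaudible. For overwrite jamming this gives $2(C-z)\le g$, that is, $C+f\le2z$. Conversely, under these two inequalities we can choose disjoint $W^c,(W')^c$ and permute the links so that those $2(C-z)$ links are inaudible.

For additive jamming we also need $(W')^c\subseteq R\cap W$, so $C\le2z_{rw}+z_{wo}$. The $z_{wo}$ links of $W\setminus R$ then lie in $W\cap W'$ and must be inaudible as well. Hence $2(C-z)+z_{wo}\le g$, that is, $C+f\le2z_r+z_{wo}$. Conversely, under these two inequalities choose disjoint $W^c,(W')^c$. Then $|W\cap W'|=2z_w-C\ge z_{wo}$. Choose $W\setminus R=W'\setminus R'$ inside $W\cap W'$, and permute as before.

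Now let $|S|=j\le\min\{z_w,f\}$. Then $|G_S|=C-\min\{z_w,j+g\}$. A member of $\A_S$ can read $z_r-(j-z_{wo})^+$ arbitrary links outside $S$, and no more. For overwrite jamming we must therefore minimize
\[
\big(C-\min\{z_w,j+g\}-z_r+(j-z_{wo})^+\big)^+ .
\]
This is nonincreasing up to $j=z_{wo}$ and nondecreasing afterwards. Taking $j=\min\{z_{wo},f\}$ gives the table entry; if $f<z_{wo}$, note that $g>z_{rw}$.

For additive jamming with clean feedback, take $U=Y_S$. Then $r_1=|G_S|$, whose minimum over $S$ is $C-z_w$. Each term $|(G_S\cup S)\setminus R|$ of $r_2$ is at least $(C-\min\{z_w,g\}-z_r)^+$. Equality is attained with $S=\emptyset$. \qed

\subsection{Proof of Corollary~\ref{cor:bsc}}
The regime is weak by Corollary~\ref{cor:table}. For $|S|=j\le z_{wo}$ we have $S\cap R=\emptyset$, and both $Y_S$ and $Z_S$ are uniform. Hence
\begin{align*}
r_1&=C-j-H(Y_S|U)+H(Z_S|U),\\
r_2&=C-z_{ro}-H(Y_S|U).
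\end{align*}
Write $H(Z_S|U)=jh(x)$ with $0\le x\le1/2$. The vector $Y_S$ is $Z_S$ plus i.i.d. Bernoulli$(p)$ noise independent of $(U,Z_S)$. Mrs.~Gerber's lemma~\cite[Sec. 2.1]{EK} states that then $H(Y_S|U)\ge jh(x*p)$. Equality holds when $U$ is $Z_S$ plus i.i.d. Bernoulli$(x)$ noise, so this choice maximizes both $r_1$ and $r_2$ for the given $x$. The resulting expressions are nonincreasing in $j$. The minimum over $S$ is therefore attained at $j=z_{wo}$. \qed

\end{document}
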